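# A SHORT PROOF OF THE POTENTIAL REDUCTION IN THE METHOD OF KOJIMA *et al.* FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Roos and Vial studied the primal-dual method of Kojima et al. for a linear program in $n$ variables, with weight $n+\nu$ on the duality gap in the potential function. For $\nu\ge\sqrt{2n-1}$ they gave an achievable potential reduction of 0.267 with equal primal and dual step sizes, and of 0.345 if the step sizes may differ. We obtain both constants from one short argument. For every $\nu\ge\sqrt n$ and every strictly feasible pair, an explicit common step size along the same directions keeps strict feasibility, decreases the duality gap, and reduces the potential by at least $\ln(27/16)>0.523$. The proof uses no expansion of the logarithm and no estimate involving the smallest complementarity product.*

**Keywords:** Linear programming, interior point method, primal-dual potential function, step size.

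## 1. INTRODUCTION

Kojima, Mizuno and Yoshise [2] proved that each iteration of their method for the positive semidefinite linear complementarity problem can reduce the potential by 0.2. Roos and Vial [4] asked how much more can be achieved for the linear programs

$$(P)\quad \min\,\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\,\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $x,s\in\mathbb R^n$. The potential is that of Tanabe [6] and of Todd and Ye [7],

$$f(x,s)=(n+\nu)\ln x^Ts-\sum_{j=1}^n\ln x_js_j .$$

For $\nu\ge\sqrt{2n-1}$, the reductions given in [4] are 0.267 with equal step sizes and 0.345 when different ones are admitted. For $\nu\ge\sqrt n$ the latter constant becomes 0.269. It is also shown there that equal step sizes decrease the duality gap.

The analyses in [2] and [4], like the later ones in [8, Chapter 4] and [5], have three parts. The logarithms are bounded through their series, the step is restricted in terms of $\min_j x_js_j$, and a separate lemma compares this minimum with the norm of the scaled gradient. To reach 0.345, [4] adds a sharper form of that lemma, an optimization of each step size, and an extremal problem in two variables.

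In this note we dispense with all of these. With a new choice of step size, the new products $x_js_j$ become differences of squares, and the exponential of the potential reduction is bounded below by a product that is easy to estimate. For all $\nu\ge\sqrt n$ we obtain the reduction $\ln(27/16)>0.523$ with equal step sizes.

Two of our identities are known. Path-following analyses routinely use the fact that the sum and the difference of the scaled directions have the same norm [3]. The splitting of this norm into a centrality term and a gap term underlies the usual proof of the lemma of [2] just mentioned. The centrality term, called $E$ below, is a multiple of the squared proximity measure of Jansen *et al.* [1].

**Notation and tools.** Sums and products run over $j=1,\dots,n$. We write $X$ and $S$ for the diagonal matrices of $x$ and $s$, and $\mathcal N$ and $\mathcal R$ for null space and range. We use the arithmetic-geometric mean inequality, Bernoulli's inequality $(1+z)^\nu\ge1+\nu z$ for $z\ge0$ and $\nu\ge1$, and Weierstrass' inequality

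$$\prod(1+z_j)\ge1+\sum z_j\qquad\text{if all } z_j\ge0,\text{ or if all } z_j\in[-1,0]. \tag{1}$$

## 2. SEARCH DIRECTIONS AND STEP SIZE

Let $\nu>0$ and let $(x,s)$ be strictly feasible, that is, feasible for $(P)$ and $(D)$ with $x>0$ and $s>0$. The search directions are defined by

$$\Delta x\in\mathcal N(A),\qquad \Delta s\in\mathcal R(A^T),\qquad s_j\Delta x_j+x_j\Delta s_j=1-\frac{n+\nu}{x^Ts}\,x_js_j . \tag{2}$$

With $D=(XS^{-1})^{1/2}$, this says that $D^{-1}\Delta x$ and $D\Delta s$ are the components of $-D\nabla_xf$ in the orthogonal complements $\mathcal N(AD)$ and $\mathcal R(DA^T)$. So the directions exist, are unique, and are those of [4]. Any step along them preserves the equality constraints, and $\Delta x^T\Delta s=0$.

Put

$$\mu=\frac{x^Ts}{n},\qquad \theta=\frac\nu n,\qquad w_j=\frac{x_js_j}{\mu},\qquad p_j=\mu\frac{\Delta x_j}{x_j},\qquad q_j=\mu\frac{\Delta s_j}{s_j}.$$

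In these terms we have

$$\sum w_j=n,\qquad p_j+q_j=\frac1{w_j}-1-\theta,\qquad \sum w_jp_jq_j=0. \tag{3}$$

The step size $\alpha$ is defined by

$$E=\sum\frac{(1-w_j)^2}{w_j},\qquad \sigma=E+\frac{\nu^2}{n},\qquad t=\frac1{\sigma+1+\theta},\qquad \alpha=2\mu t, \tag{4}$$

and the new iterates are $x^+=x+\alpha\Delta x$ and $s^+=s+\alpha\Delta s$. Write

$$m_j=\sigma+\frac1{w_j},\qquad d_j=p_j-q_j .$$

By (3) and (4), $1/t=m_j-p_j-q_j$ for every $j$. Hence

$$\frac{x_j^+}{x_j}=1+2tp_j=t(m_j+d_j),\qquad \frac{s_j^+}{s_j}=1+2tq_j=t(m_j-d_j). \tag{5}$$

LEMMA 1: *One has $\sum d_j^2/m_j^2\le1/4$. In particular, $(x^+,s^+)$ is strictly feasible.*

*Proof:* By (3),

$$\sum w_jd_j^2=\sum w_j(p_j+q_j)^2=E-2\theta\sum(1-w_j)+n\theta^2=\sigma .$$

Since $m_j^2=(\sigma+1/w_j)^2\ge4\sigma/w_j$, it follows that

$$\sum\frac{d_j^2}{m_j^2}\le\frac1{4\sigma}\sum w_jd_j^2=\frac14 .$$

Thus $|d_j|<m_j$, and both ratios in (5) are positive. $\square$

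## 3. REDUCTION OF THE DUALITY GAP AND OF THE POTENTIAL

We begin with the duality gap, which decreases for any positive common step size. This is Lemma 3 of [4], whose proof we include.

LEMMA 2: *For every real $\beta$, one has $(x+\beta\Delta x)^T(s+\beta\Delta s)=x^Ts-\beta\nu$.*

*Proof:* Summing (2) over $j$ gives $s^T\Delta x+x^T\Delta s=-\nu$, and $\Delta x^T\Delta s=0$. $\square$

For the step size (4) this yields

$$0<\frac{(x^+)^Ts^+}{x^Ts}=1-2t\theta\le(1-t\theta)^2=t^2(\sigma+1)^2 . \tag{6}$$

Let $\Delta f=f(x^+,s^+)-f(x,s)$. Using first (5) and (6), and then (1) and Lemma 1, we get

$$
\begin{aligned}
\exp(-\Delta f)&=\left(\frac{x^Ts}{(x^+)^Ts^+}\right)^{n+\nu}\prod\frac{x_j^+s_j^+}{x_js_j}\\
&\ge\big(t(\sigma+1)\big)^{-2(n+\nu)}\prod t^2(m_j^2-d_j^2)\\
&=F^2\prod\left(1-\frac{d_j^2}{m_j^2}\right)\ \ge\ \frac34\,F^2,
\end{aligned}
\tag{7}
$$

where

$$F=\left(1+\frac\theta{\sigma+1}\right)^{\nu}\prod\frac{m_j}{\sigma+1}.$$

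The factor $F$ no longer involves the search directions.

LEMMA 3: *If $\nu\ge\sqrt n$, then $F\ge3/2$.*

*Proof:* The numbers $(\sigma+w_j)/(\sigma+1)$ have arithmetic mean 1, so their product is at most 1. Therefore

$$\prod\frac{m_j}{\sigma+1}\ \ge\ \prod\frac{(\sigma+1/w_j)(\sigma+w_j)}{(\sigma+1)^2}=\prod\left(1+\frac{\sigma}{(\sigma+1)^2}\,\frac{(1-w_j)^2}{w_j}\right)\ \ge\ 1+\frac{E}{2(\sigma+1)} .$$

The last step uses (1) and $\sigma\ge\nu^2/n\ge1$. Applying Bernoulli's inequality to the first factor of $F$, we conclude that

$$F\ \ge\ \left(1+\frac{\nu^2/n}{\sigma+1}\right)\left(1+\frac{E}{2(\sigma+1)}\right)\ \ge\ 1+\frac{\sigma+\nu^2/n}{2(\sigma+1)}\ \ge\ \frac32 .\qquad\square$$

Substitution in (7) gives $\exp(-\Delta f)\ge27/16$. Together with Lemmas 1 and 2, this proves our result.

THEOREM: *Let $\nu\ge\sqrt n$ and let $(x,s)$ be strictly feasible for $(P)$ and $(D)$. Take the directions (2) and the step size $\alpha>0$ of (4) in both spaces. Then $(x^+,s^+)$ is strictly feasible, the duality gap decreases by $\alpha\nu$, and*

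$$f(x,s)-f(x^+,s^+)\ \ge\ \ln\frac{27}{16}\ >\ 0.523 .$$

## 4. DIFFERENT STEP SIZES

Since $\sqrt{2n-1}\ge\sqrt n$, the theorem covers both ranges of $\nu$ considered in [4], and its constant exceeds each of 0.267, 0.269 and 0.345. When separate step sizes $\alpha_x$ and $\alpha_s$ are admitted, the choice $\alpha_x=\alpha_s=\alpha$ remains available, so that case needs no second analysis. By continuity, all pairs $(\alpha_x,\alpha_s)$ sufficiently close to $(\alpha,\alpha)$ also give a reduction greater than 0.523. The same holds for any line search or plane search that does at least as well as the trial step (4).

All these reductions are thus achievable along the directions of [4]. The step size (4) differs from the ones used there, and we make no assertion about those particular formulas.

*Remark:* The theorem also closes a gap in the derivation of the constants 0.345 and 0.269. That derivation rests on Lemma 7 of [4], which states that

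$$-\xi+\ln(1+\xi)-\eta+\ln(1+\eta)\ \le\ 2\left(-\frac r{\sqrt2}+\ln\Big(1+\frac r{\sqrt2}\Big)\right)\qquad\text{if }\ \xi^2+\eta^2=r^2 .$$

For $\xi=r=1$ and $\eta=0$, the left side is $-0.3068\ldots$ and the right side is $-0.3446\ldots$, so the inequality fails as printed. By the theorem, the announced reductions are nevertheless achievable.
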